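# Sharp smoothness limits for doubly sparse graph codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for graph regularized sparse coding ask three things of a representation: each signal uses at most $s$ atoms, each atom serves at most $\eta$ signals, and the Laplacian energy is small. In this work we determine how far these demands are compatible. For normalized codes, let $C_s$ be the largest factor, over all graphs and all $\eta$, by which the limit of $s$ atoms can raise the least attainable energy. We prove that $C_s$ is finite exactly when $s\ge3$, that $C_3\le 25/2$, and that

$$C_s=1+\frac{4\pi^2}{(\log s+3\log\log s+O(1))^2}.$$

Thus $\Theta(\gamma^{3/2}e^{2\pi/\sqrt\gamma})$ atoms per signal are necessary and sufficient for a relative loss of $\gamma$. The upper bounds are attained by explicit rounding algorithms that do not use the graph. We also show that on the planar grid, two atoms per signal lose a factor of order exactly $\log\log\eta$.

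*Keywords:* Graph sparse coding, Graph Laplacian, Partition of unity, Correlated sampling, Hardy inequality

## 1. Introduction

Sparse coding describes each of $M$ signals by a few atoms from a dictionary of $K$ atoms. Its output is a matrix $\mathbf X\in\mathbb R^{K\times M}$ with sparse columns. When the signals are the nodes of a graph with Laplacian $\mathbf L$, graph regularized sparse coding (GRSC) also penalizes $Tr(\mathbf{XLX}^T)$, so that neighbors receive similar codes [1,2].

Yankelevsky and Elad [3] analyzed this model through the column sparsity $s$, the row sparsity $\eta$, and the energy $\epsilon_G^2=Tr(\mathbf{XLX}^T)$ of the true code. Their bounds improve as any of the three decreases. These quantities cannot be chosen independently, however. A small $\eta$ forces the active atoms to change across the graph, and a small $s$ leaves little room to change them gradually. This raises the question studied here: *how many atoms must each signal be allowed before column sparsity stops costing smoothness?*

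A code with unit columns and sparse rows is a quadratic partition of unity with small supports, as in the IMS localization formula [4], and $s$ is its overlap. Two lines of earlier work bear on the question.

The first is geometric. By Lebesgue's covering theorem [5], a fine continuous partition of unity in dimension $d$ has overlap at least $d+1$. Projection from a random center [6,7] can bypass such obstructions by creating singularities of finite energy, but applying it one skeleton at a time gives constants that depend on the dimension.

The second is correlated sampling [8,9], which selects one atom per signal and has no dependence on dimension. Applied to squared coordinates, as in [10], it turns a code of energy $\mathcal E$ into one of expected energy at most $4\sqrt{W\mathcal E}$, where $W$ is the total edge weight. This is the square-root loss of Cheeger's inequality, and it is unbounded as a ratio. Recent constant-stretch samplers for subsets [11] likewise control the probability of a jump, which is linear in the distance between the inputs. The Laplacian energy requires a quadratic bound.

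In this work we show that three atoms give a constant-factor loss on every graph, and that two do not. We then find the number of atoms needed for a loss of $1+\gamma$, up to an absolute constant factor. We are not aware of an earlier treatment of this trade-off.

Section 2 defines the problem and Section 3 states the main theorem. Section 4 presents the obstructions, Section 5 the rounding algorithms, and Section 6 concludes.

## 2. Doubly sparse graph codes

Consider a graph on $M$ nodes with symmetric weights $w_{ij}\ge0$. The energy of a matrix $\mathbf X$ with columns $\mathbf x_i$ is

$$\mathcal E(\mathbf X)=Tr(\mathbf{XLX}^T)=\sum_{i<j}w_{ij}\|\mathbf x_i-\mathbf x_j\|^2 .$$

It equals the sum of the energies of the rows. As in [3], $\|\mathbf X\|_{0,\infty}$ and $\|\mathbf X\|_{\infty,0}$ denote the largest number of non-zeros in a column and in a row, respectively. Unmarked norms are Euclidean, logarithms are natural, and $\asymp$ means equality up to absolute constant factors. Since the energy scales with the code, we normalize the columns.

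**Definition 1.** The *smoothness floor* of the graph is

$$F(s,\eta)=\inf\big\{\mathcal E(\mathbf X):\ \|\mathbf x_i\|=1\ \forall i,\ \ \|\mathbf X\|_{0,\infty}\le s,\ \ \|\mathbf X\|_{\infty,0}\le\eta\big\},$$

where the number of rows is unrestricted. The *price of column sparsity* $C_s\in[1,\infty]$ is the least constant such that $F(s,\eta)\le C_sF(\infty,\eta)$ for every graph and every $\eta$.

Thus $F(s,\eta)$ is the smallest value of $\epsilon_G^2$ available to a normalized ensemble in [3]. Taking absolute values of the entries does not increase the energy, so we assume throughout that $\mathbf X\ge0$.

### 2.1. The floor reformulated

Without the column constraint, the floor is the value of a convex program over the matrices of factor width $\eta$ [12]. Let $\mathbf L_S$ be the principal submatrix of $\mathbf L$ on a node set $S$. Standard duality gives the following.

**Proposition 2** *(The floor without column sparsity).*

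$$F(\infty,\eta)=\sup\Big\{\sum_i v_i:\ \mathbf L_S\succeq \mathrm{diag}(\mathbf v_S)\ \text{ for all } |S|\le\eta\Big\}. \tag{1}$$

*On a vertex-transitive graph, this equals $M\min_{|S|\le\eta}\lambda_{\min}(\mathbf L_S)$.*

The restricted eigenvalue bound of [3, Lemma 10] provides one feasible point, namely $v_i=(M-\eta)\min_{j\ne k}w_{jk}$. Bounds of this kind ignore $s$, and $C_s$ measures how much the best of them can miss.

## 3. The price of column sparsity

Our main result follows. All proofs appear in the appendices.

**Theorem 3** *(Price of column sparsity). We have $C_1=C_2=\infty$, and $C_s\le25/2$ for every $s\ge3$. As $s\to\infty$,*

$$C_s=1+\frac{4\pi^2}{(\log s+3\log\log s)^2}+O\Big(\frac1{\log^3 s}\Big). \tag{2}$$

*Consequently, as $\gamma\to0$,*

$$\min\{s:\ C_s\le1+\gamma\}\ \asymp\ \gamma^{3/2}e^{2\pi/\sqrt\gamma}. \tag{3}$$

For $s\ge3$, the convex quantity (1) therefore determines the non-convex floor within a factor of $25/2$, whatever the size, degrees or dimension of the graph.

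Both directions hold in a strong form. The upper bounds only delete and reweight existing non-zeros, so they need no new atoms. The lower bounds allow the sparse code to be designed from scratch, with any number of atoms.

## 4. What does sparsity cost? A closer look at the obstructions

Let $\mathbb Z_n^d$ denote the periodic nearest-neighbor grid with unit weights.

### 4.1. One and two atoms

The failure at $s\le2$ already occurs on the pixel grid.

**Theorem 4** *(The floor of the planar grid). On $\mathbb Z_n^2$, for all sufficiently large $\eta$ and all $n>\eta$,*

$$\frac{F(s,\eta)}{M}\asymp\begin{cases}\eta^{-1/2},& s=1,\\ \eta^{-1}\log\log\eta,& s=2,\\ \eta^{-1},& 3\le s\le\infty.\end{cases}$$

With one atom, the code jumps between regions. With two, it can blend across a border, but a junction of three regions costs logarithmic energy. Nesting the regions makes junctions rare, at a cost of order $M/\eta$ per level of nesting. About $\log\log\eta$ levels balance the two effects.

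### 4.2. Many atoms

The second obstruction appears in high dimension and persists for every $s$.

**Theorem 5** *(Lower bound at every cardinality). For every $s\ge1$ and every real $\ell\ge\pi$,*

$$C_s\ge1+\frac{4\pi^2}{\ell^2}-22\,s\,e^{-\ell}. \tag{4}$$

The examples are the grids $\mathbb Z_n^d$ with large $d$. On them, a nearly optimal row must spread its squared norm over many orders of magnitude of its entries. In an $s$-sparse unit column, only about $\log s$ orders of magnitude can carry appreciable mass.

### 4.3. Numerical values

Taking $\ell=4$ in (4) gives $2.25<C_3\le12.5$. Taking $\ell=7$, $13$ and $22$ gives $C_{10}>1.6$, $C_{1000}>1.18$ and $C_{10^6}>1.07$. Even a million atoms per signal can leave a loss of seven percent.

## 5. Guarantees for rounding algorithms

An *$s$-rounding with stretch $c$* is a random map $\Psi$ from non-negative unit vectors to non-negative $s$-sparse unit vectors such that, for all $\mathbf x$ and $\mathbf y$,

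$$\operatorname{supp}\Psi(\mathbf x)\subseteq\operatorname{supp}\mathbf x,\qquad \mathbb E\|\Psi(\mathbf x)-\Psi(\mathbf y)\|^2\le c\,\|\mathbf x-\mathbf y\|^2 .$$

Applying one draw of $\Psi$ to all columns preserves the row constraint and multiplies the energy by at most $c$ in expectation. Hence $C_s\le c$ if such a map exists for every $K$.

Both of our algorithms use the following steps.

1. For each atom $k$, draw an independent unit-rate Poisson process $\Gamma_{k,1}<\Gamma_{k,2}<\cdots$. These draws are shared by all inputs.
2. Given $\mathbf x$, let *clock* $(k,j)$ ring at time $\Gamma_{k,j}/x_k^2$, or never if $x_k=0$. Sort the ringing times as $u_1\le u_2\le\cdots$.
3. Using these times alone, assign to the clocks a unit vector $\mathbf a$ of weights with at most $s$ non-zeros.
4. Let $\Psi_k(\mathbf x)$ be the Euclidean norm of the weights on the clocks of atom $k$.

Giving all the weight to the first clock is the exponential coupling of [9]. Using the first discarded clock as a threshold is borrowed from priority sampling [13]. The work lies in choosing the weights.

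### 5.1. The logarithmic rule

Set $g_m=\log(u_{s+1}/u_m)$ for $m\le s$, and let $\mathbf a=\mathbf g/\|\mathbf g\|$. In the null event $\mathbf g=0$, give all the weight to a first clock.

**Theorem 6** *(Stretch of the logarithmic rule). For $s\ge3$ and every $K$, this is an $s$-rounding with stretch*

$$\frac{(2s-1)^2}{(s-1)(s-2)} .$$

### 5.2. The sine rule

For large $s$, put $q=s-3$ and $T=q/2$. Define $\ell>3$ by $e^\ell=T\ell^3$, and let

$$f(u)=\sqrt{\frac2{\ell u}}\,\sin\Big(\frac{\pi\log(\ell^3u)}{\ell}\Big)\quad\text{for }\ell^{-3}\le u\le T, \tag{5}$$

with $f=0$ elsewhere. Set $g_m=f(u_m/\theta)$, where $\theta=\min(1,u_{q+1}/T)$. Then $g_m=0$ for $m>q$.

To protect against a small $\|\mathbf g\|$, run the logarithmic rule with three weights on a second, independent family of clocks. Denoting its weight vector by $\mathbf a'$, use

$$\mathbf a=\frac{(\mathbf g,\ \delta\mathbf a')}{\sqrt{\|\mathbf g\|^2+\delta^2}},\qquad\delta^2=\ell^{-3}. \tag{6}$$

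Step 4 then combines the clocks of both families.

**Theorem 7** *(Stretch of the sine rule). For all large $s$ and every $K$, this is an $s$-rounding with stretch $1+4\pi^2/\ell^2+O(\ell^{-3})$. The implied constant is absolute, and $\ell=\log s+3\log\log s+O(1)$.*

By Theorem 5, no rounding improves on this by more than $O(\log^{-3}s)$.

The profile (5) has precedents in other problems. The factor $u^{-1/2}$ is that of the embezzling states of van Dam and Hayden [14]. A sine window for embezzling a fixed state is due to Harrow and Shor, as reported in [15]. A damped sine also describes the cutoff fronts of Brunet and Derrida [16], and an effective width $\log N+3\log\log N$ was predicted for noisy fronts in [17]. Our proofs do not use results from these works.

## 6. Conclusions

We have determined the worst-case cost of column sparsity for the smoothness of row-sparse graph codes. It is unbounded for one or two atoms, bounded from three onward, and tends to one at the rate (2).

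These results describe which combinations of $s$, $\eta$ and $\epsilon_G$ can occur in the GRSC model. The roundings preserve norms and respect supports, but they do not preserve the represented signals, so they are not pursuit algorithms. Two questions remain: the exact value of $C_3$, and whether the ratio of the two sides of (3) converges.

## Appendix A. Proofs for the smoothness floor

**Proof of Proposition 2.** The Gram matrices $\mathbf X^T\mathbf X$ with $\eta$-sparse rows are exactly the sums $\sum_{|S|\le\eta}\mathbf B_S$, where $\mathbf B_S\succeq0$ is supported on $S\times S$. So $F(\infty,\eta)$ is the minimum of $\sum_S Tr(\mathbf{LB}_S)$ subject to $\sum_S\mathbf B_S$ having unit diagonal.

This semidefinite program is feasible. Its dual is (1), which is strictly feasible at $\mathbf v=-\mathbf 1$, so the two values agree. On a vertex-transitive graph, averaging a feasible $\mathbf v$ over the automorphisms makes it constant. □

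We use two facts about $\mathbb Z_n^d$ with $d\ge2$ and $n>\eta$.

First, a row with at most $\eta$ non-zeros vanishes on a coordinate hyperplane in each direction. Cutting along these hyperplanes identifies it with a finitely supported function on $\mathbb Z^d$ of the same energy.

Second, define $r$ by $\omega_dr^d=\eta$, where $\omega_d$ is the volume of the unit ball. Let $\mu_d$ be the first Dirichlet eigenvalue of that ball. For fixed $d$ and $\eta\to\infty$,

$$F(\infty,\eta)\le(1+o(1))\,M\mu_d/r^2. \tag{A.1}$$

Indeed, sample on the lattice the first eigenfunction of the ball of radius $r-\sqrt d$, extended by zero, and normalize it. It has at most $\eta$ non-zeros, and by Riemann sums its energy is $(1+o(1))\mu_d/r^2$. Its $M$ translates are the rows of a matrix with unit columns.

### A.1. The lower bound for many atoms

We begin with a Hardy inequality for bounded functions.

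**Lemma 8.** *Let $\ell\ge\pi$ and $\kappa=\pi/\ell$. If $f:(0,m]\to[0,1]$ is locally absolutely continuous and $f(m)=0$, then*

$$4\int_0^m u^2f'(u)^2\,du\ge(1+4\kappa^2)\int_0^m f^2\,du-22\,me^{-\ell}.$$

**Proof of Lemma 8.** Assume that the left side is finite. Put $u=me^{-t}$ and $G(t)=u^{1/2}f(u)$. Then $G(0)=0$, $G(t)^2\le me^{-t}$ and $\int f^2du=\int G^2dt$. Since $\int GG'=0$,

$$4\int u^2f'^2\,du=4\int_0^\infty(G'+G/2)^2\,dt=\int_0^\infty G^2\,dt+4\int_0^\infty G'^2\,dt .$$

Expand $\int_0^{\ell-1}(G'-\kappa\cot(\kappa t)G)^2\,dt\ge0$ and integrate by parts. The boundary term at zero vanishes because $G(t)^2/t\le\int_0^tG'^2$. We obtain

$$\int_0^{\ell-1}(G'^2-\kappa^2G^2)\,dt\ge-\kappa\cot(\kappa)\,G(\ell-1)^2\ge-me^{1-\ell}.$$

Over $[\ell-1,\infty)$, the same integrand has integral at least $-\kappa^2me^{1-\ell}\ge-me^{1-\ell}$. The claim follows since $8e<22$. □

**Proof of Theorem 5.** *Step 1: a continuous inequality.* Let $g:\mathbb R^d\to[0,1]$ be Lipschitz with compact support, and suppose $m=|\{g>0\}|\le\omega_dR^d$. Write its symmetric decreasing rearrangement as $f(\omega_d\|z\|^d)$. Rearrangement preserves the Lipschitz property and the $L^2$ norm. By the Pólya–Szegő inequality [18], it does not increase the Dirichlet integral. Thus

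$$\int\|\nabla g\|^2\ge\int_0^m d^2\omega_d^{2/d}u^{2-2/d}f'^2\,du\ge\frac{d^2}{R^2}\int_0^m u^2f'^2\,du .$$

Lemma 8 gives

$$\int\|\nabla g\|^2\ge\frac{d^2}{4R^2}\Big[(1+4\kappa^2)\int g^2-22e^{-\ell}m\Big]. \tag{A.2}$$

*Step 2: one row.* Fix $d$, $s$ and $\ell$, let $\eta=\omega_dr^d\to\infty$, and set $\lambda=d^2/(4r^2)$. We claim that every $\phi:\mathbb Z^d\to[0,1]$ with $N\le\eta$ non-zeros satisfies

$$\mathcal E(\phi)\ge\lambda\Big[(1+4\kappa^2)\|\phi\|^2-\big(22e^{-\ell}+o(1)\big)N\Big], \tag{A.3}$$

where $o(1)$ is uniform in $\phi$. Since $\|\phi\|^2\le N$ and $\kappa\le1$, we may assume $\mathcal E(\phi)\le5\lambda N$.

Let $\tilde\phi$ be the multilinear interpolant of $\phi$. In each unit cube, a partial derivative of $\tilde\phi$ is a convex combination of $2^{d-1}$ edge differences, each with average weight $2^{1-d}$. Every edge lies in $2^{d-1}$ cubes, so Jensen's inequality yields $\int\|\nabla\tilde\phi\|^2\le\mathcal E(\phi)$.

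Put $\tau=\lambda^{1/3}$ and $g=(\tilde\phi-\tau)_+$. The number of unit cubes on whose vertices $\phi$ oscillates by more than $\tau$ is $O_d(\mathcal E(\phi)/\tau^2)=O_d(\tau N)$. On every other cube $z+[0,1]^d$, we have $g=0$ if $\phi(z)=0$, and $g^2\ge\phi(z)^2-4\tau$ otherwise. Hence

$$|\{g>0\}|\le(1+o(1))N,\qquad\int g^2\ge\|\phi\|^2-o(1)N .$$

Apply (A.2) with $R=(1+o(1))r$. Its bracket is $O(N)$ in absolute value, so (A.3) follows.

*Step 3: summing the rows.* For an admissible code on $\mathbb Z_n^d$ with $n>\eta$, the squared row norms sum to $M$ and the support sizes sum to at most $sM$. Therefore

$$F(s,\eta)\ge\lambda M\big[1+4\kappa^2-22se^{-\ell}-o(1)\big].$$

We may assume that the right side of (4) is positive. Comparison with (A.1) then gives

$$C_s\ge\frac{d^2}{4\mu_d}\big(1+4\kappa^2-22se^{-\ell}\big).$$

Finally, $\sqrt{\mu_d}$ is the first positive zero of the Bessel function $J_{d/2-1}$, which is asymptotic to $d/2$ [19]. Letting $d\to\infty$ proves (4). □

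### A.2. The planar grid

We use Lebesgue's covering theorem [5] in the following form. If finitely many closed sets cover a square and no point belongs to three of them, then one of them meets two opposite sides.

**Lemma 9.** *Let $r\ge2$ be an integer, $Q=[0,r]^2$ and $Q^+=[-r,2r]^2$. Suppose the nodes of $Q^+$ carry non-negative 2-sparse unit vectors whose energy within $Q^+$ is at most $(\log r)/800$. Then there are an atom $k$ and a direction, horizontal or vertical, such that every lattice line in that direction meeting $Q$ contains a node of $Q^+$ where coordinate $k$ is at least $1/2$.*

**Proof of Lemma 9.** Fix a node $z\in Q$. For an integer $1\le\rho\le r$, let $V_\rho$ be the sum of $\|\mathbf x_i-\mathbf x_j\|$ over the $8\rho$ boundary edges of $z+[-\rho,\rho]^2$. These boundaries are disjoint, so by Cauchy–Schwarz the energy is at least $\sum_\rho V_\rho^2/(8\rho)$. Hence some $V_\rho\le1/10$.

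Choose one such square for each $z$, and keep those that are maximal under inclusion. They cover $Q$. Color each kept square by an atom whose coordinate is at least $1/\sqrt2$ at one of its boundary nodes. That coordinate exceeds $0.6$ on the whole boundary.

If two kept squares meet, their boundaries share a node, since neither square lies inside the other. Suppose three squares of different colors had a common point. Then all three coordinates would exceed $0.5$ on the boundary of the first square, contradicting 2-sparsity.

For each color, take the connected components of the part of $Q$ covered by that color. These form a finite closed cover with no triple point. So one component, of color $k$, meets two opposite sides of $Q$, say the top and the bottom. Every horizontal lattice line meeting $Q$ then meets a square of color $k$, and therefore contains one of its boundary nodes. □

**Proof of Theorem 4.** *The cases $s=1$ and $s\ge3$.* A set of $N\le\eta$ points in $\mathbb Z^2$ has at least $4\sqrt N\ge4N/\sqrt\eta$ boundary edges. For $s=1$ the rows are indicators, so $F(1,\eta)\ge4M/\sqrt\eta$. A tiling by rectangles with sides between $\sqrt\eta/3$ and $\sqrt\eta$ attains this order.

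For a general row $\phi$, apply the same boundary estimate to the level sets of $\phi^2$, and then use Cauchy–Schwarz:

$$4\eta^{-1/2}\|\phi\|^2\le\sum_{\text{edges}}|\phi_i^2-\phi_j^2|\le\sqrt{8\,\mathcal E(\phi)}\;\|\phi\| .$$

Thus $F(\infty,\eta)\ge2M/\eta$. The upper bound for $s\ge3$ follows from (A.1) and Theorem 6.

*Lower bound for $s=2$.* Let $\mathbf X$ be admissible. We may assume $\mathcal E(\mathbf X)\le M\eta^{-1}\log\log\eta$. Let $t_k=\sum_{\text{edges}}|X_{ki}-X_{kj}|$ be the total variation of row $k$. At most $4\eta$ edges contribute to it, so

$$\sum_kt_k^2\le4\eta\,\mathcal E(\mathbf X). \tag{A.4}$$

Let $\mathcal R$ be the set of powers of two in $[\sqrt\eta,\ \sqrt\eta\,(\log\eta)^{1/4}]$. Then $|\mathcal R|\asymp\log\log\eta$.

For $r\in\mathcal R$, the torus contains at least $M/(32r^2)$ disjoint translates of $Q^+$. The number of these that violate the energy hypothesis of Lemma 9 is

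$$O\Big(\frac{M\log\log\eta}{\eta\log\eta}\Big)=o(M/r^2).$$

So at least $M/(64r^2)$ of them satisfy it.

In such a box, take the atom $k$ and the $r+1$ lines given by Lemma 9. Each line has $3r+1$ nodes in the box, so at most $\eta/(3r)\le r/3$ of these segments lie entirely in the support of row $k$. Each remaining segment contributes at least $1/2$ to $t_k$. The box therefore contributes at least $r/3$, and

$$\sum_{k:\ t_k\ge r/3}t_k\ge\frac{M}{192\,r}.$$

Multiply by $r$ and sum over $\mathcal R$. The powers of two not exceeding $3t_k$ sum to at most $6t_k$, so (A.4) gives

$$\frac{|\mathcal R|\,M}{192}\le6\sum_kt_k^2\le24\eta\,\mathcal E(\mathbf X).$$

*Upper bound for $s=2$.* We define a code on the continuous torus and sample it at the nodes. Let $J=\lceil\log\log\eta\rceil$. Choose a real $a\in[\sqrt\eta/8,\sqrt\eta/4]$ for which $n/(2^Ja)$ is an integer.

Take nested square grids of lines $\Lambda_0\supset\dots\supset\Lambda_J$, where $\Lambda_j$ has spacing $2^ja$. Position them so that no node is a crossing point of $\Lambda_J$. Let $d_j$ be the distance to $\Lambda_j$, and let $\rho$ be the $\ell_\infty$ distance to the crossing points of $\Lambda_J$. Put $b_j=2^{-j}a/8$, which is at least 1 for large $\eta$. With $\chi(t)=\min(1,(t-1)_+)$, define

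$$\phi_j=\chi(d_j/b_j)\quad(0\le j<J),\qquad\phi_J=\chi\Big(\frac{d_J}{\min(b_J,\rho/2)}\Big),$$

and set $\phi_{-1}=0$ and $\phi_{J+1}=1$.

If $\phi_j>0$ for some $j<J$, then $d_{j+1}\ge d_j>2b_{j+1}$, so $\phi_{j+1}=1$. Hence the numbers $p_j=\phi_j-\phi_{j-1}$, $0\le j\le J+1$, are non-negative and sum to one, and at most two of them are non-zero.

Create one atom for each cell of each $\Lambda_j$, and one for each cell side of $\Lambda_J$. For $j\le J$, assign $p_j$ to the cell of $\Lambda_j$ containing the point. Assign $p_{J+1}$ to the nearest side of $\Lambda_J$. The weight $p_j$ vanishes on $\Lambda_j$. Also, $p_{J+1}>0$ implies $d_J<\min(2b_J,\rho)$, in which case the nearest side is unique.

The resulting 2-sparse vector $\mathbf p$ is therefore locally Lipschitz away from the crossing points of $\Lambda_J$. We use the code $\mathbf p/\|\mathbf p\|$. Since $\|\mathbf p\|\ge1/\sqrt2$, normalization increases the energy by at most a constant factor.

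A level-zero atom is supported on at most $(a+1)^2\le\eta$ nodes. Every other atom is supported in at most six axis-parallel strips of length $2^ja$ and width $8b_j$, for some $j\le J$. These contain at most $6(2^ja+1)(8b_j+1)\le14a^2\le\eta$ nodes. So the code is admissible.

Along an edge, the squared speed of $\mathbf p$ is at most four times the sum of the squared slopes of the $\phi_j$. For $j<J$, the slope of $\phi_j$ is at most $1/b_j$, and it vanishes except on $O(Mb_j/(2^ja))$ edges. Each such level contributes $O(M/a^2)$. The same bound holds for $\phi_J$ in the region $\rho\ge2b_J$.

In the region $\rho<2b_J$, the slope of $\phi_J$ is $O(1/\rho)$. The edges within distance one of a crossing point cost at most 2 each. Each crossing point thus contributes $O(\log\eta)$, and there are $M/(4^Ja^2)\le M/(a^2\log\eta)$ of them. The total energy is $O(JM/\eta)$. □

### A.3. The main theorem

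**Proof of Theorem 3.** Theorem 4 gives $C_1=C_2=\infty$. Theorem 6 gives $C_3\le25/2$, and $C_s$ is non-increasing. Theorem 7 gives the upper bound in (2). Theorem 5 with $\ell=\log s+3\log\log s$ gives the lower bound, since then $se^{-\ell}=\log^{-3}s$.

Equation (2) is equivalent to

$$\frac{2\pi}{\sqrt{C_s-1}}=\log(s\log^3s)+O(1).$$

The least $s$ with $C_s\le1+\gamma$ therefore satisfies $s\log^3s\asymp e^{2\pi/\sqrt\gamma}$. In particular $\log s\asymp\gamma^{-1/2}$, which yields (3). □

## Appendix B. Proofs for the rounding algorithms

We use the following standard facts about Poisson processes [20].

- For a fixed unit vector $\mathbf x$, the ringing times $\mathbf u=(u_m)$ form a unit-rate Poisson process. The atoms $I_m$ owning the clocks are independent of $\mathbf u$ and of each other, with $\mathbb P(I_m=k)=x_k^2$.
- The ratios $u_m/u_{s+1}$, $m\le s$, are the order statistics of $s$ independent uniform variables on $[0,1]$.
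- For $\varphi\ge0$, the sum $Z=\sum_m\varphi(u_m)$ has mean $\int\varphi$ and variance $\int\varphi^2$, and $\mathbb Ee^{-tZ}=\exp(-\int(1-e^{-t\varphi}))$.
- For $H\ge0$, Mecke's formula states that $\mathbb E\sum_mH(u_m,\mathbf u)=\int_0^\infty\mathbb EH(u,\mathbf u\cup\{u\})\,du$.

Let $\mathbf x$ move on the unit sphere with velocity $\mathbf h$, where $\mathbf h\perp\mathbf x$ and $\operatorname{supp}\mathbf h\subseteq\operatorname{supp}\mathbf x$. A dot denotes the derivative along this motion.

**Lemma 10.** *Let $\mathbf g$ be a vector-valued, almost everywhere differentiable function of finitely many $u_m$, and write $\partial_m=\partial/\partial u_m$. Then*

$$\mathbb E\big[\|\dot{\mathbf g}\|^2\,\big|\,\mathbf u\big]=4\|\mathbf h\|^2\sum_m\|u_m\partial_m\mathbf g\|^2 .$$

**Proof of Lemma 10.** Almost surely there are no ties, so the order of the relevant clocks is locally constant. Then $\dot u_m=-2u_m\xi_m$, where $\xi_m=h_{I_m}/x_{I_m}$. Given $\mathbf u$, the $\xi_m$ are independent, with mean $\langle\mathbf x,\mathbf h\rangle=0$ and variance $\|\mathbf h\|^2$. In the expected squared norm of $\dot{\mathbf g}=-2\sum_m\xi_mu_m\partial_m\mathbf g$, the cross terms therefore vanish. □

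**Lemma 11.** *Suppose that one of the two rules satisfies $\mathbb E\|\dot{\mathbf a}\|^2\le c\|\mathbf h\|^2$ for all such $\mathbf x$ and $\mathbf h$, where $c\ge1$. Then it is an $s$-rounding with stretch $c$.*

**Proof of Lemma 11.** Sparsity, unit norm and support inclusion hold by construction. Index the weights by clock identity rather than by rank. The reverse triangle inequality, applied to each atom, gives

$$\|\Psi(\mathbf x)-\Psi(\mathbf y)\|\le\|\mathbf a(\mathbf x)-\mathbf a(\mathbf y)\|.$$

Write $(1-t)\mathbf x+t\mathbf y=r(t)\mathbf z(t)$ with $r(t)>0$ and $\|\mathbf z(t)\|=1$. Almost surely, no three clocks of one family ring together at any $t\in[0,1]$. Indeed, clocks of the same atom never tie. Two clocks of different atoms almost surely tie for at most one $t$, since a ratio of affine functions is injective or constant. At that $t$, the independent clocks of a third atom almost surely miss the tie.

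It follows that the normalizing denominators stay positive along the segment. The reciprocal ringing times are smooth in $t$, and only the first $s+1$ clocks of each atom matter. The threshold is an order statistic of these clocks. Each unnormalized weight is a locally Lipschitz function of its ringing time and the threshold, and it vanishes at and beyond the threshold. Hence $\mathbf A(t)=r(t)\mathbf a(\mathbf z(t))$ is almost surely Lipschitz on $[0,1]$.

Since $\|\mathbf a\|=1$, for $0<t<1$ we have

$$\mathbb E\|\dot{\mathbf A}\|^2=\dot r^2+r^2\,\mathbb E\|\dot{\mathbf a}\|^2\le c\,(\dot r^2+r^2\|\dot{\mathbf z}\|^2)=c\,\|\mathbf x-\mathbf y\|^2 .$$

The claim follows from $\|\mathbf A(1)-\mathbf A(0)\|^2\le\int_0^1\|\dot{\mathbf A}\|^2dt$ and Fubini's theorem. □

### B.1. Proof for the logarithmic rule

**Proof of Theorem 6.** We have $u_m\partial_m\mathbf g=-\mathbf e_m$ for $m\le s$, and $u_{s+1}\partial_{s+1}\mathbf g=\mathbf 1$. The derivative of the map $\mathbf g\mapsto\mathbf a$ is $(\mathbf I-\mathbf{aa}^T)/\|\mathbf g\|$. With $\nu=\|\mathbf g\|_1^2/\|\mathbf g\|^2$, this gives

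$$\sum_{m=1}^{s+1}\|u_m\partial_m\mathbf a\|^2=\frac{(s-1)+(s-\nu)}{\|\mathbf g\|^2}=\frac{\nu(2s-1-\nu)}{\|\mathbf g\|_1^2}\le\frac{(2s-1)^2}{4\|\mathbf g\|_1^2}.$$

The variable $\|\mathbf g\|_1$ is distributed as a sum of $s$ independent standard exponentials. For $s\ge3$, therefore,

$$\mathbb E\|\mathbf g\|_1^{-2}=\frac1{(s-1)(s-2)}.$$

Lemmas 10 and 11 complete the proof. □

### B.2. Proof for the sine rule

**Proof of Theorem 7.** The estimate for $\ell$ follows from $\ell=\log T+3\log\ell$.

*Step 1: the profile.* Put $t=\log(\ell^3u)\in[0,\ell]$ and $G(t)=\sqrt{2/\ell}\,\sin(\pi t/\ell)$. Then $f=u^{-1/2}G$, and $b(u):=uf'(u)=u^{-1/2}(G'-G/2)$. Hence, for large $\ell$,

$$\int f^2du=1,\qquad4\int b^2du=1+\frac{4\pi^2}{\ell^2},\qquad\|b\|_\infty^2\le2\ell^2. \tag{B.1}$$

Using $\sin y\le y$, we also have

$$v:=\int f^4du=\ell^3\int_0^\ell G^4e^{-t}dt\le\frac{4\pi^4}{\ell^3}\int_0^\infty t^4e^{-t}dt=\frac{96\pi^4}{\ell^3}. \tag{B.2}$$

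*Step 2: the normalization.* The sum $Z=\sum_mf(u_m)^2$ has mean 1 and variance $v$. The inequality $1-e^{-y}\ge y-y^2/2$ gives $\mathbb Ee^{-tZ}\le e^{-t+t^2v/2}$. Markov's inequality with $t=1/(2v)$ then yields $\mathbb P(Z<1/2)\le e^{-1/(8v)}$.

The polynomial $2-z+2(z-1)^2$ is positive everywhere, and it is at least $1/z$ for $z\ge1/2$. By (B.2),

$$\mathbb E\frac1{Z+\delta^2}\le1+2v+\ell^3e^{-1/(8v)}=1+O(\ell^{-3}). \tag{B.3}$$

*Step 3: the derivative.* Differentiating (6) and discarding the orthogonal projection gives

$$\|\dot{\mathbf a}\|^2\le\frac{\|\dot{\mathbf g}\|^2+\delta^2\|\dot{\mathbf a}'\|^2}{\|\mathbf g\|^2+\delta^2}.$$

The vector $\dot{\mathbf a}'$ is independent of $\mathbf u$, and the proof of Theorem 6 shows that $\mathbb E\|\dot{\mathbf a}'\|^2\le\frac{25}2\|\mathbf h\|^2$.

On the event $u_{q+1}>T$, we have $\theta=1$ locally. There $\|\mathbf g\|^2=Z$ and $\sum_m\|u_m\partial_m\mathbf g\|^2=\sum_mb(u_m)^2$.

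The complementary event has probability at most $(e/4)^{q/2}$, by the Chernoff bound for a Poisson variable of mean $q/2$. On that event, $\sum_m\|u_m\partial_m\mathbf g\|^2\le2q\|b\|_\infty^2$, where the factor 2 accounts for the derivative in $u_{q+1}$.

Conditioning on $\mathbf u$ and applying Lemma 10, we obtain

$$\frac{\mathbb E\|\dot{\mathbf a}\|^2}{\|\mathbf h\|^2}\le\mathbb E\,\frac{4\sum_mb(u_m)^2+\frac{25}2\delta^2}{Z+\delta^2}+\Big(16q\ell^5+\frac{25}2\Big)\Big(\frac e4\Big)^{q/2}.$$

The last term is $O(\ell^{-3})$. By Mecke's formula,

$$\mathbb E\,\frac{\sum_mb(u_m)^2}{Z+\delta^2}=\int b(u)^2\,\mathbb E\frac1{Z+f(u)^2+\delta^2}\,du\le\Big(\int b^2du\Big)\,\mathbb E\frac1{Z+\delta^2}.$$

Combining this with (B.1) and (B.3) gives

$$\mathbb E\|\dot{\mathbf a}\|^2\le\Big(1+\frac{4\pi^2}{\ell^2}+O(\ell^{-3})\Big)\|\mathbf h\|^2 .$$

Lemma 11 completes the proof. □

## References

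[1] M. Zheng, J. Bu, C. Chen, C. Wang, L. Zhang, G. Qiu, D. Cai, Graph regularized sparse coding for image representation, IEEE Trans. Image Process. 20 (2011) 1327–1336.

[2] S. Gao, I.W.H. Tsang, L.T. Chia, Laplacian sparse coding, hypergraph Laplacian sparse coding, and applications, IEEE Trans. Pattern Anal. Mach. Intell. 35 (2013) 92–104.

[3] Y. Yankelevsky, M. Elad, Theoretical guarantees for graph sparse coding, Appl. Comput. Harmon. Anal. (2019), doi:10.1016/j.acha.2019.03.003.

[4] B. Simon, Semiclassical analysis of low lying eigenvalues I, Ann. Inst. H. Poincaré A 38 (1983) 295–308.

[5] W. Hurewicz, H. Wallman, Dimension Theory, Princeton University Press, 1941.

[6] H. Federer, W.H. Fleming, Normal and integral currents, Ann. of Math. 72 (1960) 458–520.

[7] R. Hardt, D. Kinderlehrer, F.-H. Lin, Existence and partial regularity of static liquid crystal configurations, Comm. Math. Phys. 105 (1986) 547–570.

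[8] J. Kleinberg, É. Tardos, Approximation algorithms for classification problems with pairwise relationships, J. ACM 49 (2002) 616–639.

[9] O. Angel, Y. Spinka, Pairwise optimal coupling of multiple random variables, arXiv:1903.00632.

[10] B. Barak, M. Hardt, I. Haviv, A. Rao, O. Regev, D. Steurer, Rounding parallel repetitions of unique games, in: FOCS, 2008.

[11] T. Cesari, R. Colomboni, Sharp normalized covariance bounds and constant-stretch correlated sampling on the hypersimplex, arXiv:2607.13990.

[12] E.G. Boman, D. Chen, O. Parekh, S. Toledo, On factor width and symmetric H-matrices, Linear Algebra Appl. 405 (2005) 239–248.

[13] N. Duffield, C. Lund, M. Thorup, Priority sampling for estimation of arbitrary subset sums, J. ACM 54 (2007), article 32.

[14] W. van Dam, P. Hayden, Universal entanglement transformations without communication, Phys. Rev. A 67 (2003) 060302.

[15] D. Leung, B. Wang, Characteristics of universal embezzling families, arXiv:1311.6842.

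[16] É. Brunet, B. Derrida, Shift in the velocity of a front due to a cutoff, Phys. Rev. E 56 (1997) 2597–2604.

[17] É. Brunet, B. Derrida, A.H. Mueller, S. Munier, A phenomenological theory giving the full statistics of the position of fluctuating pulled fronts, arXiv:cond-mat/0512021.

[18] A. Baernstein II, Symmetrization in Analysis, Cambridge University Press, 2019.

[19] G.N. Watson, A Treatise on the Theory of Bessel Functions, 2nd ed., Cambridge University Press, 1944.

[20] G. Last, M. Penrose, Lectures on the Poisson Process, Cambridge University Press, 2017.
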